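\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\PB}{\mathbb{P}_B}

\title{Minimax estimation of a non-binary response mean under
response-biased sampling via external summary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Case-control sampling loses the marginal case proportion. Shi, Liu, Zheng and Yu (2024) recovered it at the root-$n$ rate from a fixed number of external covariate means, and suggested an extension to non-binary responses. We determine how far such an extension can go in the proportional likelihood ratio model, whose binary case is logistic regression. The response lies in $[0,1]$, the $p$ covariates have a Lipschitz density bounded away from zero on a cube, and all slopes are bounded away from zero. An external study, of size at least proportional to $n$, reports the means of $q$ functions fixed in advance. These are either population means or sample means with a small amount of reporting noise. For any choice of the functions, two populations have the same internal distribution and the same external means, while their mean responses differ by at least $(c/q)^q$. Let $\ell=\log n/\log\log n$. If $q\sim a\ell$, the minimax squared error for the mean response, under the best choice of functions, is $n^{-\min(2a,1)+o(1)}$. Once $q$ exceeds a constant multiple of $\ell$, it is of exact order $(v_p+\ell^p/q)/n$, where $v_1=\ell^2$, $v_2=\log\ell$ and $v_p=1$ for $p\geqslant3$. In this setting, therefore, root-$n$ estimation is possible exactly when there are at least three covariates and at least order $\ell^p$ summaries. The upper bounds are attained by an explicit estimator that uses only cell proportions.
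\end{abstract}

\noindent{\em MSC:} 62D05 \ 62C20 \ 62J12\\
\noindent{\em Some key words}: Calibration; Data integration; Minimax lower bound; Proportional likelihood ratio model; Retrospective sampling.

\section{Introduction}\label{intro}

Many studies select their subjects according to the response. The case-control design does so for a binary response, and similar designs oversample severe grades of a disease or extreme values of a quantitative trait. Such samples describe the covariates given the response. When the selection probabilities are unknown, they do not determine the distribution of the response in the population.

For a binary response, the logistic slope survives this selection and the intercept does not (Prentice \& Pyke, 1979). The model with the same property for a general response is the proportional likelihood ratio model (Rathouz \& Gao, 2009; Luo \& Tsai, 2012), in which an unspecified baseline measure takes the place of the intercept. Its slope can be estimated by conditioning on pairs of subjects (Kalbfleisch, 1978; Liang \& Qin, 2000; Chan, 2013). The baseline and the mean response are lost.

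External data on the covariates can make up for the loss. In the binary case, individual covariate records identify the case proportion (Anderson, 1979; Qin, 1999; Tian et al., 2023; Quan et al., 2024). Shi et al. (2024) showed that much less is enough: the external mean of a fixed vector function $h(X)$ gives root-$n$ estimators, provided that cases and controls differ in this mean. They also showed that adding components to $h$ cannot reduce efficiency. In their concluding section they proposed carrying the idea over to responses that are not binary.

The work closest to that proposal falls into two groups. The first takes a fixed list of summaries as given and studies its efficient use (Zhang et al., 2020; Hu et al., 2022). Within this group, Huang et al. (2026) allow a continuous response whose distribution differs between the studies, and use parametric models for both the regression and the difference. The second group leaves the selection unspecified and uses individual covariate records (Li et al., 2023; Lee et al., 2025) or a polynomially growing number of moments (Liu et al., 2026). Root-$n$ inference is then obtained under the assumption that an integral equation has a suitable solution. These results do not say how many summaries are needed, or what rate is possible when that assumption fails.

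In this paper we answer both questions for the mean of a bounded response in the proportional likelihood ratio model. We assume that the $p$ covariates have a Lipschitz density bounded away from zero on a cube, and that each slope is bounded away from zero. The $q$ summaries are means of arbitrary square integrable functions chosen in advance, reported as described in Section \ref{setup}. No fixed list identifies the mean response over this model, and the ambiguity left by $q$ summaries can be as large as $(c/q)^q$. As $q$ grows, there are two thresholds. With $\ell=\log n/\log\log n$, the error reaches $n^{-1/2+o(1)}$ at $q\sim\ell/2$, whatever the dimension. The root-$n$ rate itself needs order $\ell^p$ summaries when $p\geqslant3$. When $p\leqslant2$ it is out of reach even if the covariate distribution is known. For all $q$ above a constant multiple of $\ell$, we find the minimax risk up to constant factors.

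The proofs borrow several ideas. The first lower bound makes quantitative a rank argument for locally linearly dependent operators (Amitsur, 1965; Bre\v{s}ar \& \v{S}emrl, 1999), and combines it with a bound on Wronskians. The second uses orthogonal sinusoids to defeat a fixed linear space, as in Barron (1993). The estimator joins calibration weighting (Deville \& S\"arndal, 1992) with a form of Stein's identity for exponential families (Hudson, 1978).

Section \ref{method} sets up the problem, discusses identifiability and describes the estimator. Section \ref{thresu} states the lower and upper bounds, and Section \ref{conclu} discusses their scope. The proofs are in the Appendix.

\section{Method}\label{method}

\subsection{Notation and set-up}\label{setup}

Let $Y\in[0,1]$ be the response and $X\in[-1,1]^p$ the covariates. Densities of $X$ are taken with respect to the uniform distribution $U$ on this cube. We assume that
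\begin{equation}\label{model}
\mathsf{P}(Y\in dy\mid X=x)=\frac{\exp(y\beta^\top x)\,G(dy)}{r_G(\beta^\top x)},
\qquad r_G(t)=\int e^{yt}\,G(dy),
\end{equation}
where $G$ is an unknown nonzero finite measure on $[0,1]$. If $G$ is supported on $\{0,1\}$, this is the logistic model with intercept $\log(G\{1\}/G\{0\})$. The target is $\tau=\E(Y)$, which in the binary case is the marginal case proportion.

Write $T=\beta^\top X$, or $T=\beta^\top x$ inside an integral. The joint law has the form $e^{yT}w(x)\,G(dy)\,U(dx)$ for some function $w$. The density $f_y$ of $X$ given $Y=y$, the marginal density $f$ of $X$, and the target are
\begin{equation}\label{basic}
f_y=\frac{e^{yT}w}{\int e^{yT}w\,dU},\qquad f=r_G(T)\,w,\qquad
\tau=\int r_G'(T)\,w\,dU .
\end{equation}
Conversely, any $(\beta,G,w)$ with $w>0$ and $\int r_G(T)w\,dU=1$ defines a member of the model. Expectation under $f_0$ is denoted by $\E_0$.

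The internal data are $\{(y_i,x_i),\ i=1,\ldots,n\}$, where the $y_i$ are fixed and the $x_i$ are independent with densities $f_{y_i}$. After conditioning on the sampled responses, this covers selection that depends on $Y$ in an unknown way.

Let $h=(h_1,\ldots,h_q)^\top$ have components in $L^2(U)$, and let $\mu=\E[h(X)]$. An independent external study draws $N$ subjects from $f$ and reports
\begin{equation}\label{report}
\tilde\mu=\frac1N\sum_{i=n+1}^{n+N}h(x_i)+\frac{\sigma}{\sqrt N}V^{1/2}Z .
\end{equation}
Here $V$ is the covariance matrix of $h$ under $U$, $Z$ is an independent standard normal vector, and $\sigma\in(0,1]$ is fixed but may be arbitrarily small. We also allow $N=\infty$, which means $\tilde\mu=\mu$ with no noise at all.

The last term of (\ref{report}) says that a sample mean is reported to a small fraction of its standard error. Some such limit is needed for the number of summaries to be meaningful when $N$ is finite. For example, the exact sample mean of the single function $\sum_j(N+1)^j1_{A_j}$ reveals the counts in all the sets $A_j$. Our upper bounds also hold with $\sigma=0$.

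\subsection{Identifiability issue}

The internal data identify $\beta$ and $f_0$, and hence the function $m(y)=\E[h(X)\mid Y=y]$. The external study identifies $\mu=\E[m(Y)]$. For a binary response with $m(0)\neq m(1)$, $y$ is an affine function of $m(y)$, so $\mu$ determines $\tau$. This is the argument of Shi et al. (2024).

The argument can fail with three response values. Take $p=1$, $\beta=1$, $f_0=1$ and $h(x)=x$, so that $m(y)=\coth y-1/y$ and $m(0)=0$. A response equal to $1/2$ gives the same $\mu$ as a binary response with mean $m(1/2)/m(1)\approx0.524$.

A better $h$ might seem to repair this. If the density $\varphi$ of $T$ under $f_0$ is absolutely continuous on the real line, integration by parts gives Stein's identity
\[
\E\left[-\varphi'(T)/\varphi(T)\mid Y=y\right]=y .
\]
One summary then identifies $\tau$ for every $G$. However, this summary depends on the unknown $\beta$ and $f_0$. Its second moment under $f_0$ is the Fisher information of $\varphi$ for location, which for uniform covariates is finite only when $p\geqslant3$. These two obstacles lie behind the lower bounds of Section \ref{thresu}.

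\subsection{Estimation}\label{est}

Scale $G$ so that $w=f_0$, and put $r=r_G$ and $M(y)=\E_0(e^{yT})$. For a block $B$ of $n_B$ internal subjects, let $\PB$ denote the average over $B$, and define
\[
L_B(t)=\frac1{n_B}\sum_{i\in B}\frac{e^{y_it}}{M(y_i)},\qquad \rho_B=\frac{r}{L_B}.
\]
The pooled covariate density of the block is $L_B(T)f_0$. Thus $\rho_B(T)$ is the weight that restores the population covariate distribution. By (\ref{basic}),
\begin{equation}\label{identity}
\E\,\PB[h(X)\rho_B(T)]=\mu,\qquad
\E\,\PB[Y\rho_B(T)+\rho_B'(T)]=\E_0[(L_B\rho_B)'(T)]=\tau .
\end{equation}
The weighted mean of the responses is therefore biased, and the average derivative of the weight is the exact correction. When the responses within a block are close together, $\rho_B$ is very well approximated by a polynomial. This leads to the following procedure.

Let $\Pk_k$ be the real polynomials of degree at most $k$. Take closed boxes $A_1,\ldots,A_q$ with disjoint interiors and set $h_j=U(A_j)^{-1/2}1_{A_j}$. The summaries are then rescaled cell proportions.

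\medskip
\noindent{\bf Algorithm 1} (calibration with a derivative correction, of degree $k$).
\begin{enumerate}
\item Sort the responses, and pair the $i$th smallest with the $i$th largest for $i\leqslant n/2$. For each pair $(i,j)$ form $z=(y_i-y_j)(x_i-x_j)$. Let $\hat\beta$ minimize $\sum_z\log(1+e^{-\gamma^\top z})$ over $\gamma\in[-\kappa,\kappa]^p$, where $\kappa$ bounds the slopes. Put $\hat T=\hat\beta^\top X$.
\item Cut $[0,1]$ into $k$ equal intervals and group the subjects into blocks by their responses. Discard the blocks with $n_B<n/(2k)$.
\item In each remaining block, let $\hat g_B$ minimize $\|\tilde\mu-\PB[h(X)g(\hat T)]\|$ over $g\in\Pk_k$, and set $\hat\tau_B=\PB[Y\hat g_B(\hat T)+\hat g_B'(\hat T)]$.
\item Average the $\hat\tau_B$ with weights proportional to $n_B$, and truncate the result to $[0,1]$ to obtain $\hat\tau$.
\end{enumerate}
When a minimizer is not unique, the one of smallest norm is used.

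We use two lists of cells, with $t_0=p\kappa$.

\smallskip
\noindent{\it Short list.} Let $k=q-1$. The cells are the cubes of half-width $1/(4\kappa t_0q)$ centred at $(i/q,0,\ldots,0)$ for $i=0,\ldots,k$.

\smallskip
\noindent{\it Long list.} Let $k=\lfloor\ell\rfloor$ and $K=32(k+2p)$, where $\ell=\log n/\log\log n$. Cut each axis at the points $-\cos(i\pi/K)$, $0\leqslant i\leqslant K$, and index the resulting cells by $(i_1,\ldots,i_p)\in\{0,\ldots,K-1\}^p$. Keep the cells with $\max_l i_l-\min_l i_l<J$, together with their images under all changes of sign of the coordinates. There are at most $4^pKJ^{p-1}$ such cells. Given $q\geqslant4^pK$, take the largest $J\in\{1,\ldots,K\}$ for which this bound is at most $q$. The long list is thus the part of a contingency table that lies near the main diagonals.

\section{Theoretical results}\label{thresu}

Fix the dimension $p$ and constants $\kappa\geqslant2$ and $c_0>0$. We work under the following conditions.

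\medskip
\noindent{\it Condition 1}. \ $1/\kappa\leqslant|\beta_l|\leqslant\kappa$ for $l=1,\ldots,p$.

\noindent{\it Condition 2}. \ $1/\kappa\leqslant f_0\leqslant\kappa$ on $[-1,1]^p$, and $f_0$ has Lipschitz constant at most $\kappa$.

\noindent{\it Condition 3}. \ $n^{-1}\sum_{i=1}^n(y_i-\bar y)^2\geqslant c_0$, where $\bar y$ is the mean of the $y_i$.

\noindent{\it Condition 4}. \ $c_0n\leqslant N\leqslant\infty$.
\medskip

\noindent Condition 3 makes the slope estimable. Condition 4 includes both regimes of Shi et al. (2024), namely comparable sample sizes and a much larger external study. Let $\Theta$ be the set of populations of the form (\ref{model}) that satisfy Conditions 1 and 2, with $G$ unrestricted. Define
\[
R_n(q)=\inf_{h}\ \inf_{\hat\tau}\ \sup_{\Theta}\ \E(\hat\tau-\tau)^2 .
\]
The first infimum is over all lists of at most $q$ functions in $L^2(U)$. The list may depend on $n$, $N$ and the $y_i$, but not on the observed covariates. The second infimum is over all estimators based on the internal data and $\tilde\mu$. Throughout, $c$ and $C$ are positive constants that depend only on $p$, $\kappa$, $c_0$ and $\sigma$, and may change from line to line. The threshold implicit in ``large $n$'' depends on the same quantities only.

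The first theorem measures what a short list leaves undetermined.

\begin{thm}\label{thm1}
{\rm(a)} For every $q\geqslant1$ and every list $h$ of $q$ functions in $L^2(U)$, there are two populations in $\Theta$ with the same $\beta$, the same $f_0$ and the same $\mu$, whose mean responses differ by at least $(c/q)^q$. Their responses take only $q+3$ equally spaced values. Moreover, for all $n$ and $N$,
\[
R_n(q)\geqslant(c/q)^{2q}.
\]
{\rm(b)} Under Conditions 3 and 4, for large $n$ and $1\leqslant q\leqslant\ell$,
\[
R_n(q)\leqslant C^q\left(q^{-2q}+n^{-1}\right).
\]
For $q\geqslant2$, Algorithm 1 with the short list satisfies this bound.
\end{thm}

The second theorem gives the exact order of the risk for longer lists. Put
\[
v_1=\ell^2,\qquad v_2=\log\ell,\qquad v_p=1\quad(p\geqslant3).
\]

\begin{thm}\label{thm2}
{\rm(a)} For large $n$, all $N$ and all $q\geqslant1$,
\[
R_n(q)\geqslant\frac cn\left(v_p+\frac{\ell^p}{q}\right).
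\]
The lower bound $cv_p/n$ also holds for estimators that are given the entire covariate density $f$.

\noindent{\rm(b)} Under Conditions 3 and 4, for large $n$ and $q\geqslant C\ell$,
\[
R_n(q)\leqslant\frac Cn\left(v_p+\frac{\ell^p}{q}\right).
\]
Algorithm 1 with the long list satisfies this bound.
\end{thm}

\noindent Two thresholds follow. The first concerns the exponent of $n$, and does not depend on the dimension.

\begin{cor}\label{cor1}
Under Conditions 3 and 4, if $q/\ell\to a\in(0,\infty)$ as $n\to\infty$, then
$R_n(q)=n^{-\min(2a,1)+o(1)}$.
\end{cor}

\noindent The second concerns the rate that complete knowledge of the covariate distribution would give.

\begin{cor}\label{cor2}
Under Conditions 3 and 4, the minimax risk over $\Theta$ for estimators that are given $f$ is of order $v_p/n$. For $p\geqslant2$ and a sequence $q=q_n$, we have $R_n(q)=O(v_p/n)$ if and only if $\liminf qv_p/\ell^p>0$. For any $p$, we have $R_n(q)=O(1/n)$ if and only if $p\geqslant3$ and $\liminf q/\ell^p>0$.
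\end{cor}

\noindent In the binary case, further summaries change only the constant in the asymptotic variance once the model is identified. Here they change the rate. For $p\geqslant3$, the risk is inversely proportional to the number of summaries, up to constants, over the whole range $C\ell\leqslant q\leqslant\ell^p$.

\section{Concluding remarks}\label{conclu}

The result of Shi et al. (2024) combines a fixed list of summaries with the root-$n$ rate. For a general bounded response, and over the class $\Theta$, the fixed list is always lost, and the rate is lost when $p\leqslant2$. Both losses are small. A number of cell proportions that is polylogarithmic in $n$ does as well, up to a constant factor, as knowledge of the covariate distribution.

Some limits of the results should be noted. For $q$ between $\ell/2$ and $C\ell$, we have determined the risk only up to a factor $n^{o(1)}$. The lower bounds that involve $q$ concern means of functions fixed in advance. They do not cover nonlinear summaries, or summaries requested after the internal covariates have been seen, although the bound $cv_p/n$ covers both. The values $v_p$ reflect the corners of the cube and may differ for other supports. Finally, we have not optimized the constants or studied Algorithm 1 numerically. Unbounded covariates and responses, and the construction of confidence intervals, remain open.

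\appendix
\section{Appendix}

We identify a polynomial $g$ with its coefficient vector, whose Euclidean norm is $\|g\|$. The norm of $L^2(U)$ is $\|\cdot\|_2$. Note that $|T|\leqslant t_0$ and $|\hat T|\leqslant t_0$. For $k\geqslant1$ and $g\in\Pk_k$,
\begin{equation}\label{poly}
|g|+|g'|+|g''|\leqslant C^k\|g\|,\qquad \int_I g^2\,dt\geqslant c^k\|g\|^2 ,
\end{equation}
on any fixed bounded subset of $\mathbb C$ and for any fixed real interval $I$, respectively. The second inequality follows by expanding $g$ in the orthonormal Legendre polynomials of $I$, whose coefficients are at most $C^k$. If $k\leqslant\ell$, then $C^k=n^{o(1)}$. If $k/\ell\to a$, then $k^k$ and $k!$ are both $n^{a+o(1)}$.

We use two classical inequalities (DeVore \& Lorentz, 1993, Chapter 4). By Markov's inequality, a polynomial of degree $d$ satisfies $\sup|g'|\leqslant d^2\sup|g|/\varrho$ on an interval of length $2\varrho$. By Bernstein's inequality, the derivative of a trigonometric polynomial of degree $d$ has at most $d$ times its norm, both in $L^\infty$ and in $L^1$ of a period.

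In the lower bounds we specify populations through $(\beta,G,w)$. If
\begin{equation}\label{adm}
|w-1|\leqslant1/4\quad\mbox{and}\quad w\ \mbox{has Lipschitz constant at most }1,
\end{equation}
then $f_0=w/\int w\,dU$ satisfies Condition 2.

\subsection{Auxiliary lemmas}

The first lemma is Le Cam's two-point method (Tsybakov, 2009, Chapter 2) for our data.

\begin{lem}\label{two}
Let two populations, the second marked by a star, satisfy
\[
\mu^*=\mu,\qquad q\|f^*-f\|_\infty\leqslant\sigma^2/8,\qquad
\sup_y\chi^2(f_y^*,f_y)\leqslant1/(8n).
\]
Then every estimator has mean squared error at least $(\tau^*-\tau)^2/16$ at one of them. If $f^*=f$, this remains true for estimators that are given $f$.
\end{lem}

\begin{proof}
The Kullback--Leibler divergence is at most the $\chi^2$ divergence. By Pinsker's inequality, the two laws of the internal data are thus within total variation distance $1/4$.

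If $N=\infty$, the reports coincide. Let $N<\infty$. After an affine transformation and the removal of constant components, we may assume that $h$ has mean zero and identity covariance under $U$. Couple $X\sim f$ and $X^*\sim f^*$ maximally. Then $\Delta=h(X)-h(X^*)$ has mean zero, and
\[
\E\|\Delta\|^2\leqslant2\int\|h\|^2|f^*-f|\,dU\leqslant\sigma^2/4 .
\]
Given $N$ independent coupled pairs, the two reports are normal, and their total variation distance is at most $\|N^{-1/2}\sum_i\Delta_i\|/(2\sigma)$. This has expectation at most $1/4$.

The laws of the full data are therefore within distance $1/2$. Under one of them, the estimator errs by at least $|\tau^*-\tau|/2$ with probability at least $1/4$.
\end{proof}

Let $s_j(\cdot)$ denote the $j$th largest singular value of a matrix.

\begin{lem}\label{local}
Let $A,H_0,\ldots,H_q$ be real matrices of the same size, with $m$ columns. Suppose that $s_{q+2}(A-\sum_j\lambda_jH_j)\geqslant s>0$ for all $\lambda\in\mathbb R^{q+1}$. Then every closed axis-parallel cube $\mathcal Z\subset\mathbb R^m$ of half-width $\varrho$ contains a point $z$ with
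\[
{\rm dist}\left(Az,\ {\rm span}\{H_0z,\ldots,H_qz\}\right)\geqslant\frac{s\varrho}{4(2q+3)^2\sqrt m}.
\]
\end{lem}

\begin{proof}
Let $d\leqslant q+1$ be the largest dimension of the span over $\mathcal Z$. Choose a set $\mathcal J$ of $d$ indices for which the Gram determinant $D(z)$ of $(H_jz)_{j\in\mathcal J}$ is not identically zero, with $D=1$ if $d=0$. At the points of $\mathcal Z$ where $D>0$, these $d$ vectors generate the whole span. Wherever $D>0$, let
\[
e(z)=Az-\sum_{j\in\mathcal J}\lambda_j(z)H_jz
\]
be the residual of $Az$ after projection on them. By Cramer's rule, $De$ is a vector of polynomials of degree at most $2d+1\leqslant2q+3$.

Let $\epsilon$ be the supremum of $\|e\|$ over $\mathcal Z\cap\{D>0\}$. It is finite because $\|e(z)\|\leqslant\|Az\|$. Let $z_*$ maximize $D$ over $\mathcal Z$. The set $\{D>0\}$ is dense, so $\|De\|\leqslant\epsilon D(z_*)$ on all of $\mathcal Z$. Apply Markov's inequality to $D$, and to the inner product of $De$ with any unit vector, along the coordinate segments through $z_*$. This gives
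\[
\|\partial_ie(z_*)\|=\frac{\|\partial_i(De)(z_*)-e(z_*)\partial_iD(z_*)\|}{D(z_*)}
\leqslant\frac{2(2q+3)^2\epsilon}{\varrho}.
\]
The Jacobian of $e$ at $z_*$ is
\[
A-\sum_{j\in\mathcal J}\lambda_j(z_*)H_j-\sum_{j\in\mathcal J}(H_jz_*)\nabla\lambda_j(z_*)^\top .
\]
The last sum has rank at most $q+1$, so the Jacobian has operator norm at least $s$. Hence $s\leqslant2(2q+3)^2\sqrt m\,\epsilon/\varrho$. It remains to choose $z$ with $D(z)>0$ and $\|e(z)\|\geqslant\epsilon/2$.
\end{proof}

\begin{lem}\label{wron}
If $P_1,P_2\in\Pk_k$ have orthonormal coefficient vectors, then $W=P_1'P_2-P_1P_2'$ satisfies $\|W\|\geqslant c^k$.
\end{lem}

\begin{proof}
Factor $P_1(z)=a\prod_i(z-z_i)$ over $\mathbb C$, and put $\bar P(x)=|a|\prod_i(x-|z_i|)$. In absolute value, the coefficients of $\bar P$ dominate those of $P_1$, so $\|\bar P\|\geqslant1$. By (\ref{poly}), there is an $x\in[1,2]$ with $|\bar P(x)|\geqslant c^k$.

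On the circle $|z|=x$ we have $|P_1(z)|\geqslant|\bar P(x)|$, and hence $|(P_2/P_1)'|=|W/P_1^2|\leqslant C^k\|W\|$. Put $\lambda=P_2(x)/P_1(x)$. Integrating along the circle from $x$ gives $|P_2-\lambda P_1|\leqslant C^k\|W\|$ on the whole circle. Since the radius is at least one, Parseval's identity shows that the maximum of the left side is at least $\|P_2-\lambda P_1\|\geqslant1$.
\end{proof}

\begin{lem}\label{lap}
For $g\in\Pk_k$ there is a function $u$ on $[0,1]$ with $\|u\|_\infty\leqslant C^kk!\,\|g\|$ such that $\tilde g(t)=\int_0^1e^{yt}u(y)\,dy$ satisfies
\[
|\tilde g-g|+|\tilde g'-g'|\leqslant C^k\|g\|/k!\quad\mbox{on }[-t_0,t_0].
\]
\end{lem}

\begin{proof}
Choose $u\in\Pk_{2k}$ with $\int_0^1y^ju\,dy=g^{(j)}(0)$ for $j=0,\ldots,2k$. The right sides have norm at most $k!\,\|g\|$. By (\ref{poly}), the matrix of this system has least eigenvalue at least $c^k$, which gives the bound on $u$. The Taylor series of $\tilde g$ agrees with $g$ up to order $2k$, and its $j$th coefficient is at most $\|u\|_\infty/j!$ in absolute value. The error and its derivative are thus at most $C^k\|u\|_\infty/(2k)!$. Finally, $(2k)!\geqslant(k!)^2$.
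\end{proof}

The last lemma reduces the upper bounds to inequalities for polynomials. Given the cells and $\beta$, put
\[
[g]^2=\sum_jU(A_j)\min_{x\in A_j}g(\beta^\top x)^2 .
\]

\begin{lem}\label{risk}
Assume Conditions 3 and 4. Let $2t_0\leqslant k\leqslant\ell$, let $U(A_j)\geqslant c\ell^{-2p}$ for all $j$, and let $\Lambda\geqslant1$. Suppose that throughout $\Theta$,
\begin{equation}\label{stable}
\|g\|\leqslant C^k[g],\qquad \left\{\E_0[(Lg)'(T)]\right\}^2\leqslant\Lambda[g]^2
\end{equation}
for all $g\in\Pk_k$ and all smooth $L$ with $|L|+|L'|\leqslant1$ on $[-t_0,t_0]$. Then, for large $n$, Algorithm 1 satisfies
\[
\sup_\Theta\E(\hat\tau-\tau)^2\leqslant C\Lambda\left\{n^{-1}+(C/k)^{2k}\right\}.
\]
\end{lem}

\begin{proof}
{\it Step 1: the slope.} Given the unordered covariates of a pair, the odds of $z$ against $-z$ are $e^{\beta^\top z}$. The gradient of the objective at $\beta$ is therefore a sum of independent, bounded, centred vectors. Its norm has fourth moment at most $Cn^2$.

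Every pair straddles a median of the responses, so
\[
\sum_{\rm pairs}(y_i-y_j)^2\geqslant\sum_i(y_i-\bar y)^2\geqslant c_0n .
\]
Also $f_y\geqslant c$, so the covariance matrix of $X$ under $f_y$ has least eigenvalue at least $c$. By Hoeffding's inequality, $\sum zz^\top$ has least eigenvalue at least $cn$ outside an event of probability $Ce^{-cn}$. The Hessian of the objective then has least eigenvalue at least $cn$ throughout $[-\kappa,\kappa]^p$. In that case $\|\hat\beta-\beta\|$ is at most $C/n$ times the norm of the gradient at $\beta$. It follows that
\begin{equation}\label{slope}
\E\|\hat\beta-\beta\|^4\leqslant Cn^{-2}.
\end{equation}

{\it Step 2: approximation of the weights.} We have $e^{-t_0}\leqslant M\leqslant e^{t_0}$ and $\int M\,dG=1$. Thus $L_B\geqslant c$ on $[-t_0,t_0]$, and $L_B$, $r$, $\rho_B$ and their first two derivatives are bounded there by $C$.

Let $y_B$ be the left end of the response interval of the block. For $i\in B$ and complex $t$ with $|t|\leqslant k$, we have $|(y_i-y_B)t|\leqslant1$. The real part of $e^{(y_i-y_B)t}$ is then at least $e^{-1}\cos1$. On this disc, therefore, $|L_B|\geqslant ce^{-k}$, and $\rho_B$ is analytic with $|\rho_B|\leqslant Ce^{2k}$. By Cauchy's inequality, its $j$th Taylor coefficient is at most $Ce^{2k}k^{-j}$ in absolute value.

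Let $g_B$ be the Taylor polynomial of $\rho_B$ of degree $k$. Since $k\geqslant2t_0$, summing the tail gives $|g_B-\rho_B|+|g_B'-\rho_B'|\leqslant(C/k)^k$ on $[-t_0,t_0]$. Consequently
\begin{equation}\label{zeta}
|g_B(\hat T)-\rho_B(T)|+|g_B'(\hat T)-\rho_B'(T)|\leqslant\zeta:=C\|\hat\beta-\beta\|+(C/k)^k .
\end{equation}

{\it Step 3: stability of the calibration.} Let $b(t)=(1,t,\ldots,t^k)^\top$, and put
\[
\hat\Gamma_B=\PB[h\,b(\hat T)^\top],\qquad \hat d_B=\PB[Yb(\hat T)+b'(\hat T)] .
\]
With $T$ in place of $\hat T$, these averages have expectations
\[
\Gamma_B=\E_0[L_B(T)h\,b(T)^\top],\qquad d_B=\E_0[(L_Bb)'(T)] .
\]
The mean value theorem for integrals, applied in each cell, gives $\|\Gamma_Bg\|\geqslant c[g]$. By (\ref{stable}), the least singular value of $\Gamma_B$ is at least $c^k$, and $|d_B^\top g|\leqslant C\sqrt\Lambda\,\|\Gamma_Bg\|$. Taking $g=(\Gamma_B^\top\Gamma_B)^{-1}d_B$ shows that
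\[
a_B=\Gamma_B(\Gamma_B^\top\Gamma_B)^{-1}d_B\quad\mbox{satisfies}\quad\|a_B\|^2\leqslant C\Lambda .
\]

Let $\mathcal E$ be the event that $\|\hat\beta-\beta\|\leqslant n^{-1/4}$ and that, in every retained block, each entry of the two averages formed with $T$ is within $n^{-1/4}$ of its expectation. There are $n^{o(1)}$ such entries. Each is an average of at least $n/(2k)$ independent terms bounded by $n^{o(1)}$. Hoeffding's inequality and (\ref{slope}) give $\mathsf P(\mathcal E^c)\leqslant C/n$.

On $\mathcal E$ we have $\|\hat\Gamma_B-\Gamma_B\|+\|\hat d_B-d_B\|\leqslant n^{-1/4+o(1)}$. Since $c^k=n^{-o(1)}$, the matrix $\hat\Gamma_B$ has full column rank, and $\hat a_B=\hat\Gamma_B(\hat\Gamma_B^\top\hat\Gamma_B)^{-1}\hat d_B$ satisfies $\|\hat a_B-a_B\|\leqslant n^{-1/4+o(1)}$. The first column of $\Gamma_B$ has squared norm at most $C\sum_jU(A_j)\leqslant C$, so we also have $\|\PB h\|\leqslant C$ on $\mathcal E$.

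{\it Step 4: the error.} On $\mathcal E$, $\hat\tau_B=\hat a_B^\top\tilde\mu$ and $\hat\Gamma_B^\top\hat a_B=\hat d_B$. Hence
\[
\hat\tau_B=\hat d_B^\top g_B+\hat a_B^\top(\tilde\mu-\hat\Gamma_Bg_B).
\]
Put $\xi_B=\tilde\mu-\PB[h\rho_B(T)]$. Since the $h_j$ are nonnegative, (\ref{zeta}) gives
\begin{equation}\label{decomp}
\hat\tau_B-\tau=\left\{\PB[Y\rho_B(T)+\rho_B'(T)]-\tau+a_B^\top\xi_B\right\}
+(\hat a_B-a_B)^\top\xi_B+O(\sqrt\Lambda\,\zeta).
\end{equation}
The term in braces has mean zero by (\ref{identity}). The $h_j$ are orthonormal in $L^2(U)$ and all densities are bounded. The part of this term that comes from $\tilde\mu$, including the reporting noise, therefore has variance at most $C\Lambda/N$, and so does any weighted average of these parts. The internal parts are independent across blocks, with variances at most $C\Lambda/n_B$. At least $n/2$ subjects are retained, so the weighted average of the terms in braces has second moment at most $C\Lambda/n$.

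Next, $\E\|\xi_B\|^2\leqslant n^{-1+o(1)}$, so the second term of (\ref{decomp}) contributes at most $n^{-3/2+o(1)}$ on $\mathcal E$. By (\ref{slope}), the last term contributes at most $C\Lambda\{n^{-1}+(C/k)^{2k}\}$. Truncation can only reduce the error, and the complement of $\mathcal E$ contributes at most $C/n$.
\end{proof}

\subsection{Proof of theorems and corollaries}

\noindent{\it Proof of Theorem \ref{thm1}(a):} \ Put $h_0=1$, $k=q+2$, $\beta=(1,\ldots,1)^\top$ and $S=k(e^{T/k}-1)$. Uniformly in $k$, the variable $S$ is bounded, and its density under $U$ is bounded below on $[0,1/2]$. Define $(k+1)\times(3k+1)$ matrices $A$ and $H_j$ by
\[
P^\top AQ=\int e^{T/k}P'(S)Q(S)\,dU,\qquad P^\top H_jQ=\int h_jP(S)Q(S)\,dU,
\]
for $P\in\Pk_k$ and $Q\in\Pk_{3k}$.

We first verify the assumption of Lemma \ref{local}. Fix $\lambda$, and put $A_\lambda=A-\sum_j\lambda_jH_j$. Let $P_1,P_2$ be orthonormal left singular vectors for the two smallest of its $k+1$ singular values, and let $W$ be as in Lemma \ref{wron}. Both $P_1W$ and $P_2W$ belong to $\Pk_{3k}$. In the following difference, all terms that involve $h$ cancel:
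\[
P_1^\top A_\lambda(P_2W)-P_2^\top A_\lambda(P_1W)=\int e^{T/k}W(S)^2\,dU\geqslant c^k\|W\|^2 .
\]
The left side is at most $s_k(A_\lambda)\,C^k\|W\|$. Lemma \ref{wron} now gives $s_k(A_\lambda)\geqslant c^k$, with a constant that does not depend on $h$ or $\lambda$.

Let $\mathcal Z$ be a cube in $\Pk_{3k}$ centred at the constant polynomial $1$. By (\ref{poly}), we may take its half-width to be $c^k$ and ensure that $w=Q(S)$ satisfies (\ref{adm}) for every $Q\in\mathcal Z$. Choose $Q\in\mathcal Z$ by Lemma \ref{local}. Let $P$ be the unit vector along the residual of $AQ$ after projection on the span of the $H_jQ$. With $w=Q(S)$ and $g(t)=P\{k(e^{t/k}-1)\}$, we obtain
\begin{equation}\label{hidden}
\int h_j\,g(T)w\,dU=0\quad(j=0,\ldots,q),\qquad \int g'(T)w\,dU\geqslant c^k .
\end{equation}

By the binomial theorem, $g(t)=\sum_{i=0}^k\alpha_ie^{it/k}$ with $\sum_i|\alpha_i|\leqslant(Ck)^k$. Let $G$ put the same mass $\gamma$ on each point $i/k$, $0\leqslant i\leqslant k$, where $\gamma$ is determined by $\int r_G(T)w\,dU=1$. Then $\gamma\geqslant c/k$. Let $G^*$ put mass $\gamma+\delta\alpha_i$ on $i/k$, where $\delta=(c_1/k)^k$. These masses are positive if the constant $c_1$ is small.

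Since $r_{G^*}=r_G+\delta g$, (\ref{basic}) and (\ref{hidden}) show that $(\beta,G,w)$ and $(\beta,G^*,w)$ are populations in $\Theta$. They have the same $f_y$ for all $y$ and the same $\mu$, and
\[
\tau^*-\tau\geqslant\delta c^k\geqslant(c/q)^q .
\]
Also $q\|f^*-f\|_\infty\leqslant qC^k\delta\leqslant\sigma^2/8$ if $c_1$ is small. Lemma \ref{two} gives the bound on the risk. The argument is unchanged if a probability measure is added to the $k+1$ unit masses before $G$ is normalized. The $y_i$ can thus be placed in the support of the response if desired.\qed

\medskip
\noindent{\it Proof of Theorem \ref{thm1}(b):} \ The risk is at most one, so we may assume that $k=q-1\geqslant2t_0$. For $g\in\Pk_k$, let $\eta_i$ be a value of $T$ at which $|g(T)|$ is smallest on the $i$th cell of the short list. Then $|\eta_i-\beta_1i/q|\leqslant1/(4\kappa q)$, so $|\eta_i-\eta_j|\geqslant|i-j|/(2\kappa q)$. On $[-t_0,t_0]$, the $i$th Lagrange polynomial for these nodes is at most
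\[
\frac{(4t_0\kappa q)^k}{i!\,(k-i)!}\leqslant C^k
\]
in absolute value. Each cell has volume at least $cq^{-p}$, so (\ref{poly}) gives $\|g\|\leqslant C^k[g]$. By (\ref{poly}) again, (\ref{stable}) holds with $\Lambda=C^k$. Lemma \ref{risk} completes the proof.\qed

\medskip
\noindent{\it Proof of Theorem \ref{thm2}(a):} \ We describe one perturbation and apply it three times. Suppose that $\beta$ satisfies Condition 1, and that $w$, $u$, $v$ and a number $s>0$ have the following properties, where $\tilde g(t)=\int_0^1e^{yt}u(y)\,dy$.
\begin{enumerate}
\item[(i)] $|w-1|\leqslant1/8$, and $w$ has Lipschitz constant at most $1/2$.
\item[(ii)] $\|u\|_\infty\leqslant n^{1/3}$ and $\|v\|_2\leqslant s$. The quantities $1/s$, $|\tilde g(T)|$, $|\tilde g'(T)|$, $|v|$ and $\|\nabla v\|$ are at most $n^{o(1)}$ on the cube.
\item[(iii)] The function $e=\tilde g(T)w-v$ is orthogonal in $L^2(U)$ to $1,h_1,\ldots,h_q$, and either $e=0$ or $q\leqslant\ell^p$.
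\end{enumerate}
Let $G(dy)=\gamma\,dy$, where $\gamma\in[c,C]$ normalizes $(\beta,G,w)$. With $\delta=c_1/(s\sqrt n)$, put
\[
G^*(dy)=\{\gamma+\delta u(y)\}\,dy,\qquad r_*=r_{G^*}=r_G+\delta\tilde g,\qquad
w^*=w-\frac{\delta v}{r_*(T)} .
\]
For large $n$, $G^*$ has density at least $\gamma/2$ and $w^*$ satisfies (\ref{adm}). Moreover $f^*=r_*(T)w^*=f+\delta e$. Hence $(\beta,G^*,w^*)$ is a population in $\Theta$ with $\mu^*=\mu$, and $q\|f^*-f\|_\infty\to0$. The ratio $f_y^*/f_y$ is proportional to $1-\delta v/\{r_*(T)w\}$, so
\[
\chi^2(f^*_y,f_y)\leqslant C\delta^2s^2\leqslant1/(8n)
\]
if $c_1$ is small. Computing $\tau^*-\tau$ from (\ref{basic}) and applying Lemma \ref{two}, we find that the maximal risk of every estimator is at least
\begin{equation}\label{master}
\frac{c}{ns^2}\left\{\int\tilde g'(T)w\,dU-\int v\,\frac{r_*'(T)}{r_*(T)}\,dU\right\}^2 .
\end{equation}
Since $0\leqslant r_*'/r_*\leqslant1$, the second integral is at most $s$ in absolute value. When $e=0$, the bound also applies to estimators that are given $f$.

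{\it The term $1/n$.} Take $\beta=(1,\ldots,1)^\top$, $w=1$, $u(y)=y$, $v=\tilde g(T)$ and $s=\|v\|_2$. Then $e=0$ and $\tilde g=r_G'/\gamma$. The expression in braces converges to
\[
\gamma^{-1}\int\left\{r_G''-(r_G')^2/r_G\right\}(T)\,dU,
\]
which is positive by the Cauchy--Schwarz inequality. This proves the bound $c/n$ for every $p$.

{\it The terms $v_1/n$ and $v_2/n$.} From now on let $k=\lfloor\ell/4\rfloor$, so that $C^kk!=n^{1/4+o(1)}$. Keep the same $\beta$ and $w$. For $p=1$, let $g=\sum(2j+1)\mathcal L_j$, where the $\mathcal L_j$ are the Legendre polynomials with $\mathcal L_j(1)=1$ and the sum is over odd $j\leqslant k$. Then
\[
\int g'(T)\,dU=\int g(T)^2\,dU=\sum(2j+1)\asymp k^2 .
\]
For $p=2$, the variable $T/2$ has density $1-|t|$ on $[-1,1]$. Let $g(t)=\sum(t/2)^j$, again over odd $j\leqslant k$. Then
\[
\int g'(T)\,dU=\sum\frac1{j+1}\geqslant c\log k,
\]
\[
\int g(T)^2\,dU\leqslant2\int_0^1\min\left(k,\frac1{1-t}\right)^2(1-t)\,dt\leqslant C\log k .
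\]
In both cases $\|g\|\leqslant C^k$. Take $u$ from Lemma \ref{lap}, $v=\tilde g(T)$ and $s=C\sqrt{v_p}$. Properties (i) to (iii) hold with $e=0$. The first integral in (\ref{master}) is at least $cv_p$, which exceeds $2s$ for large $n$. This proves the bound $cv_p/n$.

{\it The term $\ell^p/(qn)$.} In view of the bound $c/n$, we may assume that $q\leqslant c_2\ell^p$ for a small constant $c_2$. Let $m=\lfloor c_3k\rfloor$ and $\lambda=\pi m$. The Taylor polynomial of $\cos(\lambda t)$ of degree $k$ has norm at most $e^\lambda$. On $[-t_0,t_0]$, its error and the derivative of its error are at most $C\lambda(\lambda t_0)^k/k!$. Fix $c_3$ small. Lemma \ref{lap} then gives a function $u$ with $\|u\|_\infty\leqslant n^{1/3}$ such that, for large $n$,
\[
|\tilde g(t)-\cos\lambda t|+|\tilde g'(t)+\lambda\sin\lambda t|\leqslant2^{-k}\quad\mbox{on }[-t_0,t_0].
\]

Let $\Omega=\{\pi m,\pi(m+1),\ldots,2\pi m\}^p$ and $\eta=1/(4\sqrt p)$. For $\omega\in\Omega$, put
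\[
\beta_\omega=\omega/\lambda\in[1,2]^p,\qquad
w_\omega(x)=1+\frac\eta\lambda\sin(\omega^\top x),\qquad
\psi_\omega(x)=\tilde g(\beta_\omega^\top x)w_\omega(x).
\]
Each $w_\omega$ satisfies (i) for large $n$, and uniformly in $\omega$,
\[
\int\tilde g'(\beta_\omega^\top x)w_\omega\,dU=-\frac\eta2+O(2^{-k}),\qquad
\psi_\omega=\cos(\omega^\top x)+\frac{\eta}{2\lambda}\sin(2\omega^\top x)+O(2^{-k}).
\]
The sines and cosines that appear here are mutually orthogonal in $L^2(U)$, and $|\Omega|^{1/2}2^{-k}\to0$. Thus $\|\sum_\omega z_\omega\psi_\omega\|_2\leqslant2\|z\|$ for all $z\in\mathbb R^\Omega$.

Consider the $(q+1)\times|\Omega|$ matrix with entries $\int h_j\psi_\omega\,dU$, where $h_0=1$. The orthogonal projection on its row space has trace at most $q+1$. For some $\omega_0$, the projection $z$ of the $\omega_0$th coordinate vector therefore satisfies $\|z\|^2\leqslant(q+1)/|\Omega|$. Take
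\[
\beta=\beta_{\omega_0},\qquad w=w_{\omega_0},\qquad v=\sum_\omega z_\omega\psi_\omega,\qquad
s=2\sqrt{(q+1)/|\Omega|}.
\]
The coordinate vector minus $z$ lies in the kernel of the matrix, so $e=\psi_{\omega_0}-v$ satisfies (iii). The five quantities at the end of (ii) are bounded by a power of $k$. If $c_2$ is small, then $s\leqslant\eta/8$, and (\ref{master}) is at least $c/(ns^2)\geqslant c\ell^p/(qn)$.

The list $h$ was arbitrary, so the three bounds together prove the claim.\qed

\medskip
\noindent{\it Proof of Theorem \ref{thm2}(b):} \ Every cell of the long list has volume at least $cK^{-2p}$, and $(C/k)^{2k}=n^{-2+o(1)}$. By Lemma \ref{risk}, it suffices to prove (\ref{stable}) with $\Lambda=C(v_p+\ell^p/q)$. The list is invariant under changes of sign, so we may assume that all $\beta_l>0$. Put $\beta_+=\sum_l\beta_l$.

{\it Step 1: the cells cover the range of $T$.} Write $x_l=-\cos\theta_l$ and $T=-\beta_+\cos\vartheta$, with all angles in $[0,\pi]$. Then $\cos\vartheta$ is a weighted mean of the $\cos\theta_l$, so $\vartheta$ lies between the smallest and the largest $\theta_l$. By concavity of $(1-x^2)^{1/2}$,
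\[
\sum_l\left|\frac{\partial\vartheta}{\partial\theta_l}\right|
=\frac{\sum_l\beta_l\sin\theta_l}{\beta_+\sin\vartheta}\leqslant1 .
\]
Hence $\vartheta$ varies by at most $\pi/K$ on a cell.

Cut $[0,\pi]$ into intervals $I$ of length $4\pi/K$. Let $j_I\pi/K$ be the distance from the centre of $I$ to the nearer end of $[0,\pi]$. Thus $j_I$ is even and $2\leqslant j_I\leqslant K/2$. Let $V_I$ be the total volume of the listed cells on which $\vartheta$ stays in the interior of $I$. We claim that
\begin{equation}\label{vol}
V_I\geqslant c\min(J,j_I)^{p-1}(j_I/K^2)^p .
\end{equation}
By the symmetry $x\mapsto-x$, we may suppose that the centre of $I$ is $j\pi/K$, where $j=j_I$. Take integers $\nu_1=0$ and $0\leqslant\nu_l<\min(J,j/2)$ for $l\geqslant2$, and consider the path $\theta_l=(s+\nu_l)\pi/K$ for $j/2\leqslant s\leqslant j$. By continuity, $\vartheta=j\pi/K$ for some $s$. The cell with indices $\lfloor s\rfloor+\nu_l$ contains the corresponding point and is listed, and $\vartheta$ stays in the interior of $I$ on it. Its angles lie in $[j\pi/(2K),3j\pi/(2K)]\subset(0,3\pi/4]$, so each of its sides has length at least $cj/K^2$. Different vectors $\nu$ give different cells, which proves (\ref{vol}).

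For $g\in\Pk_k$, put $\bar g(\vartheta)=g(-\beta_+\cos\vartheta)$ and $m_I=\min_I|\bar g|$. Then
\begin{equation}\label{sum}
[g]^2\geqslant\sum_IV_Im_I^2 .
\end{equation}
By Bernstein's inequality and $K\geqslant8\pi k$, the interval that contains a maximum of $|\bar g|$ has $m_I\geqslant\|\bar g\|_\infty/2$. Since $V_I\geqslant cK^{-2p}$, we get
\begin{equation}\label{sup}
\|\bar g\|_\infty\leqslant CK^p[g].
\end{equation}
With (\ref{poly}), this gives the first part of (\ref{stable}).

{\it Step 2: the derivative term.} Integration by parts in $x_1$, with Conditions 1 and 2, gives
\begin{equation}\label{parts}
\left|\E_0[(Lg)'(T)]\right|\leqslant C\sup_{|x_1|\leqslant1}\int|g(\beta^\top x)|\,dx_2\cdots dx_p .
\end{equation}
For $p=1$ the right side is $C\|\bar g\|_\infty$, and (\ref{sup}) yields $\Lambda=CK^2\leqslant Cv_1$.

Let $p\geqslant2$. For fixed $x_1$ and uniform $x_2,\ldots,x_p$, the variable $T$ is a shifted sum of $p-1$ independent uniform variables. At distance $d$ from the nearer end of its support, its density is at most $Cd^{p-2}$. This support lies in $[-\beta_+,\beta_+]$, so $d\leqslant\beta_+-|T|\leqslant\beta_+\sin^2\vartheta$. The right side of (\ref{parts}) is therefore at most $C\int_0^\pi|\phi|\,d\vartheta$, where $\phi=\bar g\,\sin^{2p-3}\vartheta$.

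The function $\phi$ is an odd trigonometric polynomial of degree at most $k+2p$. Bernstein's inequality in $L^1$ gives
\[
\int_0^\pi|\phi|\leqslant\frac{4\pi}K\sum_I\min_I|\phi|+\frac{4\pi}K\int_0^\pi|\phi'|
\leqslant\frac{4\pi}K\sum_I\min_I|\phi|+\frac12\int_0^\pi|\phi| .
\]
Hence $\int_0^\pi|\phi|\leqslant CK^{-1}\sum_Im_I(j_I/K)^{2p-3}$. By the Cauchy--Schwarz inequality, (\ref{vol}) and (\ref{sum}),
\begin{align*}
\left\{\E_0[(Lg)'(T)]\right\}^2
&\leqslant C[g]^2\sum_I\frac{(j_I/K)^{4p-6}}{K^2V_I}\\
&\leqslant C[g]^2K^{4-2p}\sum_{j=1}^K\left(j^{2p-5}+\frac{j^{3p-6}}{J^{p-1}}\right)
\leqslant C[g]^2\left\{v_p+(K/J)^{p-1}\right\}.
\end{align*}
The choice of $J$ gives $(K/J)^{p-1}\leqslant C(1+K^p/q)$, which completes the proof.\qed

\medskip
\noindent{\it Proof of Corollary \ref{cor1}:} \ We have $(c/q)^{2q}=n^{-2a+o(1)}$. The lower bound thus follows from Theorem \ref{thm1}(a) and the bound $c/n$ in Theorem \ref{thm2}(a). Since $R_n$ is nonincreasing, the upper bound follows from Theorem \ref{thm1}(b) applied with $\min(q,\lfloor\ell\rfloor)$ summaries.\qed

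\medskip
\noindent{\it Proof of Corollary \ref{cor2}:} \ An estimator that is given $f$ can compute any list of population means. The first claim therefore follows from Theorem \ref{thm2} with $N=\infty$ and $q$ large. In the other two claims, necessity follows from Theorem \ref{thm2}(a). For $p\geqslant2$, the condition $\liminf qv_p/\ell^p>0$ implies $q/\ell\to\infty$, so sufficiency follows from Theorem \ref{thm2}(b).\qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Amitsur, S. A. (1965). Generalized polynomial identities and pivotal monomials. {\it Trans. Amer. Math. Soc.} 114, 210--226.

Anderson, J. A. (1979). Multivariate logistic compounds. {\it Biometrika} 66, 17--26.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. {\it IEEE Trans. Inform. Theory} 39, 930--945.

Bre\v{s}ar, M. \& \v{S}emrl, P. (1999). On locally linearly dependent operators and derivations. {\it Trans. Amer. Math. Soc.} 351, 1257--1275.

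Chan, K. C. G. (2013). Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. {\it Biometrika} 100, 269--276.

Deville, J.-C. \& S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. {\it J. Amer. Statist. Assoc.} 87, 376--382.

DeVore, R. A. \& Lorentz, G. G. (1993). {\it Constructive Approximation}. Springer.

Hu, W., Wang, R., Li, W. \& Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Huang, M.-Y., Qin, J. \& Huang, C.-Y. (2026). Integration of individual participant and aggregate data under dataset shift: summary statistic comparison and scalable computation. arXiv:2603.01378.

Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. {\it Ann. Statist.} 6, 473--484.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. {\it J. Amer. Statist. Assoc.} 73, 167--170.

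Lee, S., Ma, Y. \& Zhao, J. (2025). Doubly flexible estimation under label shift. {\it J. Amer. Statist. Assoc.} 120, 278--290.

Li, W., Miao, W. \& Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. {\it J. R. Stat. Soc.} B 85, 913--935.

Liang, K.-Y. \& Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. {\it J. R. Stat. Soc.} B 62, 773--786.

Liu, Z., Wang, Q. \& Han, Y. (2026). Domain adaptation under label shift with unobserved target responses: a sieve density ratio weighting approach. arXiv:2612.24489.

Luo, X. \& Tsai, W. Y. (2012). A proportional likelihood ratio model. {\it Biometrika} 99, 211--222.

Prentice, R. L. \& Pyke, R. (1979). Logistic disease incidence models and case-control studies. {\it Biometrika} 66, 403--411.

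Qin, J. (1999). Empirical likelihood ratio based confidence intervals for mixture proportions. {\it Ann. Statist.} 27, 1368--1384.

Quan, Z., Lin, Y., Chen, K. \& Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.

Rathouz, P. J. \& Gao, L. (2009). Generalized linear models with unspecified reference distribution. {\it Biostatistics} 10, 205--218.

Shi, H., Liu, X., Zheng, M. \& Yu, W. (2024). Statistical inference for case-control logistic regression via integrating external summary data. arXiv:2405.20655.

Tian, Y., Zhang, X. \& Tan, Z. (2023). On semi-supervised estimation using exponential tilt mixture models. arXiv:2311.08504.

Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

Zhang, H., Deng, L., Schiffman, M., Qin, J. \& Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. {\it Biometrika} 107, 689--703.

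\endgroup
\end{document}
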